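# Optimal Subspaces for Bang-Bang Problems: Polynomials versus Discretization

Claude

*Autonomous unpublished manuscript*

**Summary.** A linear problem over the unit ball of $L^\infty$ can be approximated by restricting its variable to a finite-dimensional subspace chosen in advance. We ask which subspace is best. Our criterion is the worst error on the optimal value among problems posed on the Euclidean ball of $\mathbb R^d$, with a linear cost of unit slope and one mass constraint. For $d=1$, step functions on a uniform grid are exactly optimal, and polynomials are asymptotically worse by a factor $2\pi^2/3$. In high dimension the ranking is reversed. Polynomials of degree $k\ge d$ are optimal among all subspaces of the same dimension up to an absolute constant, and for $k\ge d^4$ up to a factor $1+O(\log d/d)$. Every discretization of the same size that bounds the coefficients of a nonnegative partition of unity is worse by a factor at least proportional to $d$. The asymptotic upper bound for polynomials extends to $C^1$ data with a unique dual solution and a regular switching surface.

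## 1 Introduction

Restricting a variational problem to a finite-dimensional space of functions is an idea that goes back to Ritz. The space is usually built from a mesh. Devolder, Glineur and Nesterov [2] proposed to use polynomials instead, for linear problems with a norm constraint. Their analysis accepts any sequence of subspaces, and bounds the error by the distance from an optimal solution to the subspace (see [7] for later bounds of this type). It does not tell us which subspace to choose. Moreover, in their motivating supply problem the norm is the supremum norm and the solution is typically bang-bang, so that its distance to the polynomials does not tend to zero.

In this work, we ask whether polynomials are actually better than discretization for such problems, and whether some other subspace is better than both. We compare them on a family of test problems with affine data on the ball of $\mathbb R^d$. On an interval, discretization is exactly optimal (Theorem 3). As $d$ grows, polynomials of high degree become optimal among *all* subspaces, with a ratio that tends to one, while discretizations fall behind by a factor at least proportional to $d$ (Theorem 2).

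The closest earlier results concern saturation and widths. Korovkin [6] showed that positive linear polynomial operators cannot converge faster than $n^{-2}$, Videnskii [12] extended this to positive operators of finite rank, and Konovalov [5] found the same order for widths under a norm constraint. In our setting no linear operator is available, since the approximate solution depends nonlinearly on the data. The exponent $n^{-2/d}$ of our lower bound can be deduced from the $L^2$ widths of half-space indicators, determined by Siegel and Xu [10] up to constants depending on $d$. However, all the methods that we compare share this exponent, so the question is entirely about constants. We are not aware of an earlier result that identifies optimal subspaces for it.

Several of our tools are classical. The upper bound uses Vaaler's function [11] and Levitan's periodization, and is a relative of Mulholland's bound on the coefficients of a bounded trigonometric polynomial [8]. The local resemblance between polynomials and band-limited functions, which guides the argument, is studied in [4]. The lower bounds use the averaging and dimension-counting arguments of width theory [9] and the ball bound of quantization theory [3].

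## 2 Problem class and examples

Let $B$ be the closed unit ball of $\mathbb R^d$, $\omega_d$ its volume and $\mu$ the uniform probability measure on $B$. For functions on $B$, scalar products and norms refer to $\mu$. We consider the problems of [2] in $L^\infty(B)$, with the bound normalized to one:

$$P^*=\inf\ \langle c,x\rangle\ \text{ s.t. }\ \langle a_i,x\rangle=b_i\quad\forall i=1,\dots,L\ \text{ and }\ \|x\|_\infty\le1. \tag{P}$$

An approximation is obtained by replacing the unit ball with a finite-dimensional compact convex subset $K=-K$. We denote its optimal value by $P_K^*$, with $P_K^*=+\infty$ if it is infeasible.

Our test problems are the simplest instances of (P). A prescribed total quantity must be distributed over $B$, at a price that varies linearly in one direction:

$$c(t)=-\nu\cdot t,\qquad L=1,\qquad a_1=1,\qquad |\nu|=1,\qquad b\in[-1,1].$$

Their solutions are the functions $\operatorname{sgn}\varphi_{\nu,s}$, where $\varphi_{\nu,s}(t)=\nu\cdot t-s$. The set $K$ is chosen before $\nu$ and $b$ are known, and its worst-case error is

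$$\gamma(K)=\sup_{\nu,b}\,(P_K^*-P^*).$$

Methods that adapt the feasible set to the data, such as the variational discretization of [1], are outside this framework.

It is convenient to dualize the constraint. For $\varphi\in L^1(B)$ define

$$G(K;\varphi)=\|\varphi\|_1-\max_{x\in K}\langle\varphi,x\rangle=\min_{x\in K}\int_B(|\varphi|-\varphi x)\,d\mu .$$

**Lemma 1.** *We have $\gamma(K)=\sup\{G(K;\varphi_{\nu,s}):|\nu|=1,\ s\in\mathbb R\}$.*

*Proof.* If $1\notin K$, then $\max_K\langle1,x\rangle<1$ and both sides are infinite. Otherwise fix $\nu$. The functions $f(b)=-P^*$ and $f_K(b)=-P_K^*$ are finite, concave and upper semicontinuous on $[-1,1]$. Writing $f^*(s)=\max_b(f(b)-sb)$, we have $f(b)=\inf_s(f^*(s)+sb)$, and likewise for $f_K$. Hence $\sup(f-f_K)=\sup(f^*-f_K^*)$. Finally, $f^*(s)-f_K^*(s)=G(K;\varphi_{\nu,s})$. □

We use the following notations. Under $\mu$, the variable $z=\nu\cdot t$ has density

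$$w(z)=w_d(1-z^2)^{(d-1)/2}\ \text{ on }[-1,1],\qquad w_d=\frac{\omega_{d-1}}{\omega_d}=\frac{\Gamma(d/2+1)}{\sqrt\pi\,\Gamma((d+1)/2)},$$

which we extend by zero. Bernoulli's inequality, the log-convexity of $\Gamma$ and the duplication formula give respectively

$$0\le w_d-w(z)\le w_d\,d\,z^2\quad(z\in\mathbb R),\qquad w_d\le\sqrt{\frac{d+1}{2\pi}},\qquad \frac{(2\pi)^d}{\omega_d^2}=\pi\,w_d\,d!\,. \tag{1}$$

We write $\Lambda=2\pi^2/3$ and $\hat f(\xi)=\int f(t)e^{-i\xi\cdot t}dt$. The letter $C$ denotes absolute constants, which in particular do not depend on $d$.

## 3 Finite-dimensional approximations

We compare three kinds of feasible sets.

1. *Arbitrary subspaces.* For a finite-dimensional subspace $V\subset L^\infty(B)$, we take for $K$ the unit ball of $V$, and write $\gamma(V)$ and $G(V;\varphi)$. No regularity is assumed.

2. *Polynomials.* The space $\mathcal P_k$ of polynomials of total degree at most $k$ has dimension $\binom{k+d}{d}\le(k+d)^d/d!$.

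3. *Discretizations.* Given measurable functions $N_1,\dots,N_n\ge0$ with $\sum_iN_i=1$, we call $K=\{\sum_ix_iN_i:|x_i|\le1\}$ a discretization of size $n$. This covers step functions on arbitrary cells, piecewise linear finite elements with bounds at the nodes, and B-splines with bounds on the coefficients.

Our polynomials will be produced from entire functions. Fix once and for all a smooth even probability density $\chi$ supported in $[-\frac12,\frac12]$, and let $g=\hat\chi^2$. This is an even Schwartz function with $0\le g\le1$, and

$$g(u)=\int\beta(\rho)e^{i\rho u}d\rho,$$

where $\beta=\chi*\chi$ is an even probability density on $[-1,1]$. For $m>0$ let $g_m(\theta)=m\,g(m\theta)/\int g$ and $W=1_{[0,\pi]}*g_m$.

**Lemma 2.** *Let $F$ be an entire function of exponential type at most $\tau$, with $-1\le F\le1$ on $\mathbb R$. Then*

$$p(\cos\theta)=\sum_{j\in\mathbb Z}\sum_\pm(WF)(\pm\theta+2\pi j) \tag{2}$$

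*defines a polynomial $p$ of degree at most $\tau+m$. It satisfies $|p|\le1$ on $[-1,1]$ and $|p(\cos\theta)-F(\theta)|\le2(1-W(\theta))$.*

*Proof.* The function $WF$ decays rapidly and its Fourier transform is supported in $[-\tau-m,\tau+m]$. By Poisson summation, (2) is an even trigonometric polynomial of degree at most $\tau+m$. The weights $W(\pm\theta+2\pi j)$ are nonnegative and sum to one, which gives both inequalities. □

## 4 Error of the approximations

We first bound $\gamma(\mathcal P_k)$ from above. We then bound $\gamma$ from below for arbitrary subspaces and for discretizations, and finally combine the three estimates.

### 4.1 Upper bound for polynomials

Vaaler's function [11] is the odd entire function of exponential type $2\pi$

$$H(u)=\Big(\frac{\sin\pi u}{\pi}\Big)^2\Big(\sum_{j\ne0}\frac{\operatorname{sgn}j}{(u-j)^2}+\frac2u\Big).$$

We need the following two properties:

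$$0\le H(u)\le1\quad(u\ge0),\qquad\int_{\mathbb R}|u|\,(1-|H(u)|)\,du=\frac16. \tag{3}$$

To check them, use $\sum_j(u-j)^{-2}=\pi^2/\sin^2\pi u$ to write, for $u>0$,

$$1-H(u)=\Big(\frac{\sin\pi u}{\pi}\Big)^2\int_0^\infty e^{-u\lambda}\big(\lambda\coth\tfrac\lambda2-2\big)\,d\lambda .$$

Since $0\le\lambda\coth\frac\lambda2-2\le\min(\lambda,\lambda^2/6)$, the first property holds and $r(u)=|u|-uH(u)$ is $O(u^{-2})$ at infinity. The Fourier transform of $uH(u)$ is supported in $[-2\pi,2\pi]$. Hence $\hat r(\rho)=-2/\rho^2$ for $|\rho|>2\pi$, and by continuity for $|\rho|=2\pi$. As $r$ vanishes on $\mathbb Z$, Poisson summation gives $\hat r(0)=\sum_{j\ne0}2/(2\pi j)^2=1/6$.

**Lemma 3.** *For all $d,k\ge1$ we have $\gamma(\mathcal P_k)\le\Lambda w_d\,k^{-2}\,(1+Ck^{-2/5})$.*

*Proof.* If $|s|\ge1$, then $G(\mathcal P_k;\varphi_{\nu,s})=0$. Otherwise write $s=\cos\alpha$ with $0<\alpha<\pi$. Apply Lemma 2 with

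$$m=\tfrac12k^{3/5},\qquad F(\theta)=H\Big(\frac{(k-m)(\alpha-\theta)}{2\pi}\Big),$$

and take $x(t)=p(\nu\cdot t)$. Substituting $z=\cos\theta$ and unfolding the sum (2), we obtain

$$G(\mathcal P_k;\varphi_{\nu,s})\le w_d\int_{\mathbb R}W(\theta)\big(|\cos\theta-s|-(\cos\theta-s)F(\theta)\big)\,|\sin\theta|^d\,d\theta .$$

On $[-\alpha,2\pi-\alpha]$, both $\cos\theta-s$ and $F(\theta)$ have the sign of $\alpha-\theta$. There the integrand is at most $|\theta-\alpha|(1-|F(\theta)|)$, so by (3) this interval contributes at most $\Lambda(k-m)^{-2}$ to the integral.

For $\theta<-\alpha$ we have $|\cos\theta-s|\le\theta^2/2$, so the integrand is at most $W(\theta)|\theta|^3$. Since $W(\theta)\le\int_{|\theta|}^\infty g_m$, this range contributes at most $Cm^{-4}$. The range $\theta>2\pi-\alpha$ is symmetric. It remains to use Lemma 1. □

*Remark 1.* The univariate polynomials $1\pm p$ are nonnegative on $[-1,1]$, and $1-(\nu\cdot t)^2$ equals $1-|t|^2$ plus a sum of squares. Hence $1\pm x=\sigma_0+(1-|t|^2)\sigma_1$, with sums of squares $\sigma_0,\sigma_1$ and both terms of degree at most $k+1$. Lemma 3 therefore still holds when the norm constraint is replaced by this semidefinite condition.

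### 4.2 Lower bound for arbitrary subspaces

A function $y$ that is orthogonal to $V$ and satisfies $y\operatorname{sgn}\varphi\le|\varphi|$ certifies that $G(V;\varphi)\ge\langle y,\operatorname{sgn}\varphi\rangle$. We construct a one-dimensional certificate that contains only high frequencies. We then show that, in a suitable direction and position, it is almost orthogonal to any given subspace of small enough dimension.

**A certificate without low frequencies**

**Lemma 4.** *For $0<\varepsilon\le\frac12$ there is a real Schwartz function $Y$ on $\mathbb R$ such that*

1. *$\hat Y=0$ on $[-1,1]$, and $Y(u)\operatorname{sgn}u\le|u|$ for all $u$,*
2. *$A:=\int Y(u)\operatorname{sgn}u\,du\ge\Lambda-C\varepsilon\log(1/\varepsilon)$,*
3. *$\|Y\|_\infty\le C\varepsilon^{-2}$, $\|Y\|_1\le C\varepsilon^{-3}$ and $\int u^2|Y(u)|\,du\le C\varepsilon^{-5}$.*

*Proof.* Let $J=\lceil1/\varepsilon\rceil$ and consider the Fejér kernel

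$$\Phi(u)=1+2\sum_{j=1}^J\Big(1-\frac j{J+1}\Big)\cos\big(j(1+\varepsilon)u\big),\qquad0\le\Phi\le J+1 .$$

The function $Y(u)=u\,g(\varepsilon u)(1-\Phi(u))$ satisfies properties 1 and 3 by construction. For $\Omega\ge1+\varepsilon$, inserting a factor $e^{-\delta|u|}$ and letting $\delta\to0$ gives

$$\int|u|\,g(\varepsilon u)\cos(\Omega u)\,du=-2\int\frac{\beta(\rho)\,d\rho}{(\Omega+\varepsilon\rho)^2}\le-\frac2{\Omega^2},$$

where the last step is Jensen's inequality. Therefore

$$A\ge\frac4{(1+\varepsilon)^2}\sum_{j=1}^J\Big(1-\frac j{J+1}\Big)\frac1{j^2}\ge\frac4{(1+\varepsilon)^2}\Big(\frac{\pi^2}6-\frac{2+\log J}J\Big).\qquad□$$

**Saturation Theorem**

**Theorem 1 (Saturation Theorem).** *Let $d\ge1$ and $0<\varepsilon\le\frac12$. Assume that*

A1. $\tau\ge\sqrt d\,\varepsilon^{-3}$,

A2. *$V\subset L^\infty(B)$ has dimension $n\le\varepsilon^{13}\tau^d/d!$.*

*Then $\gamma(V)\ge\Lambda w_d\,\tau^{-2}\big(1-C\varepsilon\log(1/\varepsilon)\big)$.*

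The factor $\varepsilon^{13}$ multiplies the dimension, so it changes the admissible value of $\tau$ only by a factor $\varepsilon^{-13/d}$. This is why the bound becomes sharp when $d$ is large.

*Proof.* Write $\gamma=\gamma(V)$. Since $\Lambda<7$, we may assume $\gamma\le7w_d\tau^{-2}$. Define $y_{\nu,s}=\tau^{-1}Y(\tau\varphi_{\nu,s})$, and let $\Pi$ be the orthogonal projection of $L^2(\mu)$ onto $V$.

*Choice of $\nu$ and $s$.* Let $\sigma$ be the uniform probability measure on the unit sphere. Take $v$ with $\|v\|_2=1$ and extend it by zero, so that $\int|\hat v|^2=(2\pi)^d\omega_d$. Plancherel's formula in $s$, followed by polar coordinates and (1), gives

$$\begin{aligned}
\iint_{\mathbb R}\langle v,y_{\nu,s}\rangle^2\,ds\,d\sigma(\nu)
&=\frac{\tau^{-4}}{2\pi\omega_d^2}\iint_{|\rho|\ge\tau}|\hat v(\rho\nu)|^2\,|\hat Y(\rho/\tau)|^2\,d\rho\,d\sigma(\nu)\\
&\le\frac{\tau^{-4}\|Y\|_1^2}{\pi d\,\omega_d^3}\int_{|\xi|\ge\tau}|\hat v(\xi)|^2|\xi|^{1-d}\,d\xi
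\ \le\ \frac{w_d\|Y\|_1^2}{d\,\tau^3}\,\frac{d!}{\tau^d}.
\end{aligned}$$

We sum this over an orthonormal basis of $V$ and average over $|s|\le\varepsilon^2/d$. By A2 and Lemma 4, there exist $\nu$ and $s$ such that $y=y_{\nu,s}$ satisfies

$$|s|\le\varepsilon^2/d,\qquad\|\Pi y\|_2^2\le Cw_d\,\tau^{-3}\varepsilon^{5}. \tag{4}$$

We fix this pair and write $\varphi=\varphi_{\nu,s}$.

*Use of the certificate.* Let $x$ attain $G(V;\varphi)$ and let $\zeta=\operatorname{sgn}\varphi-x$. Then $\zeta=|\zeta|\operatorname{sgn}\varphi$ almost everywhere, and $\int|\varphi||\zeta|\,d\mu\le\gamma$ by Lemma 1. Since $y\operatorname{sgn}\varphi\le|\varphi|$, we have

$$\gamma\ge\langle y,\zeta\rangle=\langle y,\operatorname{sgn}\varphi\rangle-\langle y,x\rangle. \tag{5}$$

By (1), (4) and A1, the first term satisfies

$$\begin{aligned}
\langle y,\operatorname{sgn}\varphi\rangle&=\tau^{-2}\int Y(u)\operatorname{sgn}(u)\,w(s+u/\tau)\,du\\
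&\ge w_d\tau^{-2}\Big(A-2d\int|Y(u)|\,(s^2+u^2\tau^{-2})\,du\Big)\ge w_d\tau^{-2}(A-C\varepsilon).
\end{aligned}\tag{6}$$

*Localization of $x$.* The bound $|\langle y,x\rangle|\le\|\Pi y\|_2$ is too weak. We improve it by subtracting from $x$ the solutions of two neighbouring problems, which also lie in $V$. Let $\Delta=\varepsilon^{-3}/\tau$, let $x_\pm$ attain $G(V;\varphi\pm\Delta)$, and define

$$\zeta_\pm=\operatorname{sgn}(\varphi\pm\Delta)-x_\pm,\qquad\bar x=\tfrac12(x_++x_-).$$

Separating the sets $|\varphi|\le\Delta$ and $|\varphi|>\Delta$ gives $\|\zeta\|_1\le4w_d\Delta+\gamma/\Delta\le11w_d\Delta$, and the same bound holds for $\zeta_\pm$. From

$$x-\bar x=1_{\{|\varphi|<\Delta\}}\operatorname{sgn}\varphi-\zeta+\tfrac12(\zeta_++\zeta_-)$$

we deduce $\|x-\bar x\|_2^2\le2\|x-\bar x\|_1\le48w_d\Delta$. As $x-\bar x\in V$, estimate (4) now gives

$$|\langle y,x-\bar x\rangle|\le\|\Pi y\|_2\,\|x-\bar x\|_2\le Cw_d\tau^{-2}\varepsilon. \tag{7}$$

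It remains to bound $\langle y,\bar x\rangle$. On the slab $|\varphi|\le\Delta/2$ we have $\bar x=-\frac12(\zeta_++\zeta_-)$ and $|\varphi\pm\Delta|\ge\Delta/2$. The integral of $|\bar x|$ over this slab is thus at most $2\gamma/\Delta$. Using $|\bar x|\le1$ outside the slab, we obtain

$$|\langle y,\bar x\rangle|\le\frac{2\gamma\|Y\|_\infty}{\tau\Delta}+w_d\tau^{-2}\int_{|u|>\varepsilon^{-3}/2}|Y(u)|\,du\le Cw_d\tau^{-2}\varepsilon. \tag{8}$$

Inserting (6), (7) and (8) into (5) gives $\gamma\ge w_d\tau^{-2}(A-C\varepsilon)$, and Lemma 4 concludes the proof. □

The same certificate shows that the constant of Lemma 3 is exact in every dimension.

**Lemma 5.** *For fixed $d$ we have $\lim_{k\to\infty}k^2\gamma(\mathcal P_k)=\Lambda w_d$.*

*Proof.* Let $x$ attain $G(\mathcal P_k;\varphi_{\nu,0})$. Its mean over the section $\nu\cdot t=z$ is a polynomial $p(z)$ of degree at most $k$, because terms of odd degree in the transversal variables have mean zero. Moreover $|p|\le1$ on $[-1,1]$.

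Let $\zeta(u)=\operatorname{sgn}u-p(\sin u)$ and $\tau=k+1$. The function $Y(\tau u)$ is orthogonal on $\mathbb R$ to $p(\sin u)$. Hence, for $0<\delta<\pi/2$,

$$\tau^{-2}A=\int_{\mathbb R}\tau^{-1}Y(\tau u)\zeta(u)\,du\le\int_{-\delta}^\delta|u||\zeta(u)|\,du+2\tau^{-2}\int_{|u|>\delta\tau}|Y(u)|\,du .$$

On the other hand,

$$\gamma(\mathcal P_k)\ge w_d\int_{-\pi/2}^{\pi/2}|\sin u|\,|\zeta(u)|\cos^du\,du\ge w_d\,\frac{\sin\delta}\delta\,\cos^d\delta\int_{-\delta}^\delta|u||\zeta(u)|\,du .$$

Let $k\to\infty$, then $\delta\to0$ and $\varepsilon\to0$. Lemma 3 gives the opposite inequality. □

### 4.3 Lower bound for discretizations

**Lemma 6.** *Every discretization $K$ of size at most $n$ satisfies*

$$\gamma(K)\ge\sqrt{\frac d{6\pi e}}\;\frac{n^{-2/d}}{d+2}.$$

*Proof.* Let $\mu_i=\int N_i\,d\mu$, which we may assume positive, and let $m_i=\mu_i^{-1}\int tN_i\,d\mu\in B$. For affine $\varphi$ we have $G(K;\varphi)=\sum_i\int N_i(t)\,(|\varphi(t)|-|\varphi(m_i)|)\,d\mu$.

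We average this over $\nu$ with $\sigma$, and over $s$ with the probability density $\psi(s)=\sqrt{d/(6\pi)}\,e^{-ds^2/6}$. The function $z\mapsto\int|z-s|\psi(s)\,ds$ has second derivative $2\psi$. In its Taylor expansion at $\nu\cdot m_i$, the linear term integrates to zero against $N_i$. Writing $v=t-m_i$, we obtain

$$\gamma(K)\ge\sum_i\int N_i(t)\int_0^12(1-\theta)\int(\nu\cdot v)^2\,\psi\big(\nu\cdot(m_i+\theta v)\big)\,d\sigma\,d\theta\,d\mu .$$

For any $a\in B$ we have

$$\int(\nu\cdot v)^2d\sigma=\frac{|v|^2}d,\qquad\int(\nu\cdot v)^2(\nu\cdot a)^2d\sigma=\frac{|v|^2|a|^2+2(v\cdot a)^2}{d(d+2)}\le\frac{3|v|^2}{d^2}.$$

By Jensen's inequality for the exponential, the innermost integral above is therefore at least $\sqrt{d/(6\pi e)}\,|v|^2/d$.

Finally, among functions on $\mathbb R^d$ with values in $[0,1]$ and given mass, the second moment about $m_i$ is smallest for the indicator of a ball centred at $m_i$. Hence $\int N_i|t-m_i|^2d\mu\ge\frac d{d+2}\mu_i^{1+2/d}$, and $\sum_i\mu_i^{1+2/d}\ge n^{-2/d}$ by convexity. □

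### 4.4 Optimality result

We can now compare the three kinds of approximation for an equal number of variables.

**Theorem 2.** *There are absolute constants $c_0,C>0$ such that the following holds for the test problems on the ball of $\mathbb R^d$. Let $k\ge d\ge1$ and $n=\dim\mathcal P_k$.*

1. *Every subspace $V\subset L^\infty(B)$ of dimension at most $n$ satisfies $\gamma(V)\ge c_0\,\gamma(\mathcal P_k)$.*
2. *If $d\ge2$ and $k\ge d^4$, every such subspace satisfies*
$$\gamma(V)\ge\Big(1-C\,\frac{\log d}d\Big)\gamma(\mathcal P_k).$$
3. *Every discretization $K$ of size at most $n$ satisfies $\gamma(K)\ge c_0\,d\,\gamma(\mathcal P_k)$. Moreover, for fixed $d$,*
$$\liminf_{k\to\infty}\ \inf_K\frac{\gamma(K)}{\gamma(\mathcal P_k)}\ge\frac{d-3}{139}.$$

*Proof.* Recall that $n\le(k+d)^d/d!$.

For the first statement, fix an absolute $\varepsilon$ for which the last factor in Theorem 1 is at least $\frac12$. Hypotheses A1 and A2 hold with $\tau=2k\varepsilon^{-13}$, and we compare the resulting bound with Lemma 3.

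For the second, take $\varepsilon=1/d$ and $\tau=(k+d)\,d^{13/d}$. Then A2 holds, and so does A1 since $k\ge d^{7/2}$. We have $k^2/\tau^2\ge1-C\log d/d$ and $k^{-2/5}\le1/d$, so the claim follows from Theorem 1 and Lemma 3.

For the third, use $n^{1/d}\le e(k+d)/d$. Lemmas 3 and 6, together with (1), give

$$\frac{\gamma(K)}{\gamma(\mathcal P_k)}\ge\frac1{\sqrt{3e}\,e^2\Lambda}\cdot\frac{d^2}{d+2}\sqrt{\frac d{d+1}}\cdot\frac{k^2}{(k+d)^2\,(1+Ck^{-2/5})}.$$

The first factor exceeds $1/139$. The second is at least $\max(d/5,\,d-3)$. The third is bounded below by a positive absolute constant for $k\ge d$, and tends to one as $k\to\infty$. □

In particular, for $d\ge143$, polynomials of sufficiently high degree have a strictly smaller worst-case error than every discretization of the same size. We have not tried to optimize this threshold.

## 5 Specific classes of problems

We conclude with the one-dimensional case, where the answer is the opposite, and with more general data and domains.

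**The domain is an interval**

This is the setting of the supply problem in [2].

**Theorem 3.** *Let $d=1$. Every subspace $V$ of dimension $n\ge1$ satisfies $\gamma(V)\ge1/(2n^2)$, with equality for the step functions on $n$ equal cells. The ratio of $\gamma(\mathcal P_{n-1})$ to this optimal value tends to $2\pi^2/3$.*

*Proof.* Divide $[-1,1]$ into cells $I_1,\dots,I_n$ of length $h=2/n$, with midpoints $s_i$. For step functions, only the cell containing $s$ contributes to $G$. If $s$ divides it into parts of lengths $h_1$ and $h_2$, the contribution is $\frac12\min(h_1,h_2)^2\le h^2/8=1/(2n^2)$.

Now let $V$ be arbitrary. We may assume $1\in V$, since otherwise $\gamma(V)=\infty$. The $n$ functions $(t-s_i)1_{I_i}$ are orthogonal to $1$, so some nonzero combination $y=\sum_i\lambda_i(t-s_i)1_{I_i}$ is orthogonal to $V$. We normalize it so that $\lambda_j=\max_i|\lambda_i|=1$, and take $\varphi(t)=t-s_j$.

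On $I_j$ we have $\varphi-y=0$. On any other cell $I_i$, the function $\varphi$ has constant sign, $|y|\le h/2\le|\varphi|$, and $y$ has mean zero. Hence $\int_{I_i}|\varphi-y|\,d\mu=\int_{I_i}|\varphi|\,d\mu$, and

$$G(V;\varphi)\ge\|\varphi\|_1-\|\varphi-y\|_1=\int_{I_j}|\varphi|\,d\mu=\frac1{2n^2}.$$

The last statement follows from Lemma 5, as $w_1=\frac12$. □

**The data are not affine**

Our lower bounds hold for any class of problems that contains the test problems. We now show that the upper bound does not rely on the switching surface being flat. For $y\in\mathbb R^L$, let $\varphi^y=c-\sum_iy_ia_i$. The dual function of (P) is $D(y)=b\cdot y-\|\varphi^y\|_1$. We denote surface measure by $dS$ (counting measure if $d=1$).

**Theorem 4.** *Assume that*

1. *the functions $c,a_1,\dots,a_L$ belong to $C^1(\mathbb R^d)$,*
2. *$D$ has a unique maximizer $y^*$,*
3. *the gradient of $\varphi=\varphi^{y^*}$ does not vanish on $\Sigma=\{t\in B:\varphi(t)=0\}$.*

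*Then*

$$\limsup_{k\to\infty}k^2\,(P^*_{\mathcal P_k}-P^*)\le\frac\Lambda{\omega_d}\int_\Sigma|\nabla\varphi|\,dS .$$

For a test problem with $b=0$, the right-hand side is the constant $\Lambda w_d$ of Section 4.

*Proof.* By the minimax theorem, $P^*_{\mathcal P_k}=\sup_yD_k(y)$, where $D_k(y)=D(y)+G(\mathcal P_k;\varphi^y)$ is concave. The theorems of Lusin and Weierstrass give $D_k\to D$ pointwise, hence locally uniformly. As $y^*$ is unique, $D_k$ has a maximizer $y_k$ for large $k$, and $y_k\to y^*$. Weak duality yields

$$P^*_{\mathcal P_k}-P^*\le D_k(y_k)-D(y_k)=G(\mathcal P_k;\varphi_k),$$

where $\varphi_k=\varphi^{y_k}$ converges to $\varphi$ in $C^1(2B)$. Let $\ell>0$ be a common Lipschitz constant of the $\varphi_k$ on $2B$.

Fix $0<\lambda<1$ and $1<R_0<R<1/\lambda$, and put $\varepsilon=(1-\lambda R)/2$. Fix also $T\ge1$. Below, $C'$ denotes constants that may depend on $d$, on the data and on $\lambda,R_0,R$, but not on $k$ or $T$. We need two families of polynomials.

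First, for $s=R\cos\alpha\in[-R_0,R_0]$ with $0<\alpha<\pi$, apply Lemma 2 with $m=\varepsilon k$ and $F(\theta)=H\big(\lambda kR(\alpha-\theta)\sin\alpha/(2\pi)\big)$. Set $q_s(z)=p(z/R)$. This polynomial has degree at most $(1-\varepsilon)k$, is bounded by one on $[-1,1]$, and depends continuously on $s$. Since $W\to1$ uniformly on compact subsets of $(0,\pi)$,

$$q_s(s+u/k)\to H\big(\lambda u/(2\pi)\big)\quad\text{uniformly for }|s|\le R_0\text{ and bounded }u. \tag{9}$$

Second, there is a polynomial $\kappa\ge0$ of degree at most $\varepsilon k$ such that, on $Q=[-3,3]^d$,

$$\int_Q\kappa=1,\qquad\int_Q|v|^4\kappa(v)\,dv\le C'k^{-4}. \tag{10}$$

Indeed, we can normalize the Jackson-type kernel $\prod_i\big(\sin(j\arcsin(v_i/3))/v_i\big)^6$, where $j$ is the largest odd integer with $6dj\le\varepsilon k$.

For $v\in2B$ we now define a polynomial $r_v$. Suppose that $|v|\le1+k^{-1/2}$ and $|\varphi_k(v)|\le T/k$. For large $k$ such a point is close to $\Sigma$, so the affine approximation of $\varphi_k$ at $v$ can be written $|\nabla\varphi_k(v)|\,(\nu\cdot t-s)$ with $|\nu|=1$ and $|s|\le R_0$. We then set $r_v(t)=q_s(\nu\cdot t)$. For all other $v$, we let $r_v$ be the constant $\operatorname{sgn}\varphi_k(v)$. The polynomial

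$$x(t)=\int_{2B}\kappa(t-v)\,r_v(t)\,dv$$

belongs to $\mathcal P_k$ and is bounded by one on $B$. By (10),

$$G(\mathcal P_k;\varphi_k)\le\int_B|\varphi_k|\,E\,d\mu+C'k^{-4},\qquad E(t)=\int_{2B}\kappa(t-v)\big(1-r_v(t)\operatorname{sgn}\varphi_k(t)\big)\,dv .$$

Write $a=k\varphi_k(t)$. If $|a|>2T$, then $r_v=\operatorname{sgn}a$ unless $|t-v|\ge|a|/(2\ell k)$, so that $E(t)\le C'a^{-4}$.

If $0<|a|\le2T$, the points with $|t-v|\ge T/(\ell k)$ contribute at most $C'T^{-4}$ to $E(t)$. At the remaining points, either $r_v=\operatorname{sgn}a$, or (9) applies with $u=a/|\nabla\varphi(t)|+o(1)$. Hence, uniformly in this range,

$$E(t)\le1-\Big|H\Big(\frac{\lambda a}{2\pi|\nabla\varphi(t)|}\Big)\Big|+C'T^{-4}+o(1).$$

For large $k$, the third assumption gives $\mu\{|\varphi_k|\le\rho\}\le C'\rho$ for all $\rho>0$. The range $|a|>2T$ and the two error terms above therefore contribute at most $k^{-2}(C'T^{-2}+o(1))$ to $\int|\varphi_k|E\,d\mu$.

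For the main term we use the coarea formula. Near $\Sigma$, the level sets $\{\varphi_k=a/k\}$ with $|a|\le2T$ are locally graphs that converge in $C^1$ to $\{\varphi=0\}$. Since $B$ is closed, we obtain

$$\limsup_{k\to\infty}k^2G(\mathcal P_k;\varphi_k)\le\frac1{\omega_d}\int_\Sigma\int_{\mathbb R}|a|\Big(1-\Big|H\Big(\frac{\lambda a}{2\pi|\nabla\varphi|}\Big)\Big|\Big)\frac{da\,dS}{|\nabla\varphi|}+\frac{C'}{T^2}.$$

By (3), the first term equals $\Lambda\lambda^{-2}\omega_d^{-1}\int_\Sigma|\nabla\varphi|\,dS$. Let $T\to\infty$ and then $\lambda\to1$. □

**The domain is not a ball**

Let $\Omega\subset\mathbb R^d$ be a nonempty bounded open set, and define $G$ and $\gamma$ on $\Omega$ in the same way. The integrand $|\varphi|-\varphi x$ is nonnegative. We can therefore apply Theorem 1 to the restriction of $V$ to a ball contained in $\Omega$, and Lemma 3 on a ball containing $\Omega$. It follows that the best possible error with $n$ variables has order $n^{-2/d}$, with constants depending on $\Omega$, and that polynomials attain this order.

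The sharp comparison of Theorem 2 is proved only for the ball. Even there, we do not know the optimal constant in any fixed dimension $d\ge2$, nor the smallest dimension in which discretization ceases to be optimal.
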